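\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}
\usepackage[ruled,vlined]{algorithm2e}
\setcitestyle{round}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{The Exact Value of an Implicit Step\\ for Sampling From Log-concave Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
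An implicit Langevin algorithm replaces each gradient evaluation by a convex subproblem. As the step size grows, the condition number $\chi$ of the subproblem increases from $1$ to the condition number $\kappa$ of the target. We determine the best geometric rate, per round of parallel subproblems, at which any sampler can approach a high-dimensional target in the 2-Wasserstein metric. For every $\kappa\ge2$ and $\chi\in[1,\kappa]$, the rate is exactly
\[
\max\Big\{1-\sqrt{\chi/\kappa},\ \frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big\}.
\]
Implicit steps are therefore strictly better than explicit ones, but they save less than half of the rounds, and the whole saving is reached at a value $\chi<4$. The lower bound allows exact minimization of the potential plus an arbitrary convex function. The matching algorithm uses only the subproblem of the $\theta$-method.
\end{abstract}

\section{Introduction}
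A basic task in Bayesian computation is to draw from a density
\[
\pi(x)\propto\exp(-f(x)),\qquad x\in\R^d.
\]
We consider the standard case in which $f$ is $m$-strongly convex with an $M$-Lipschitz gradient, and write $\kappa=M/m$. Many samplers for this problem discretize the Langevin diffusion. The explicit Euler scheme is stable only for step sizes of order $1/M$, which makes it slow when $\kappa$ is large. To remove this restriction, \citet{hsr} studied the implicit Langevin algorithm (ILA),
\begin{equation}\label{eq:ila}
X_{t+1}=X_t-\tfrac h2\big[\theta\nabla f(X_{t+1})+(1-\theta)\nabla f(X_t)\big]+\sqrt h\,Z_t,\qquad Z_t\sim\mathcal N(0,I).
\end{equation}
Each step minimizes $f$ plus a quadratic, a subproblem with condition number
\[
\kappa_h=\frac{1+\theta hM/2}{1+\theta hm/2}.
\]
Their Theorem 2 bounds the error of the law $\nu_t$ of $X_t$ in the form
\begin{equation}\label{eq:hsr}
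W_2(\nu_t,\pi)\le\kappa_h\,\rho^t\,W_2(\nu_0,\pi)+\text{bias}.
\end{equation}
For $\theta=1$, the factor $\rho=(1+hm/2)^{-1}$ can be made as small as one likes. For $\theta=1/2$, its smallest value is
\[
\rho_*=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},
\]
attained at $h=4/\sqrt{mM}$, where $\kappa_h=\sqrt\kappa$. At such step sizes, however, the bias term in \eqref{eq:hsr} exceeds $\sqrt{d/m}$, an accuracy already achieved by returning the mode. It is thus unclear how much of the fast contraction can be turned into convergence to $\pi$, and how hard the subproblems must be for this to happen.

Much of the later work concerns particular schemes. \citet{klatzer} obtained accelerated contraction for the implicit midpoint rule, again with a bias for non-Gaussian targets. Sharp orders of bias for explicit schemes were found by \citet{pw} and \citet{cclz}. For general algorithms with first-order queries, \citet{chewi} proved that order $\sqrt\kappa\log d$ queries are needed in high dimension, already for Gaussians. For general targets and constant $\kappa$, the number of queries is superpolylogarithmic in $d$ \citep{zsuz}, but subpolynomial \citep{openai}. When queries are made in parallel rounds, a polylogarithmic number of rounds suffices \citep{acv}, and indeed a logarithmic number \citep{zsug}. Lower bounds on rounds were given by \citet{zws} at very high accuracy, and by \citet{dogariu}, who showed that logarithmic depth is optimal for fixed $\kappa$ and also treated growing $\kappa$.

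These lower bounds concern oracles that evaluate $f$ at a point chosen by the algorithm, so they do not cover exact implicit steps. To our knowledge, they also determine only orders of magnitude, and the optimal geometric rate has not been identified even for explicit queries. In optimization that rate is known to be $1-1/\sqrt\kappa$ \citep{vanscoy,dt}, while a single unrestricted implicit step solves the problem. The purpose of this paper is to find the exact rate for sampling, as a function of the condition number of the subproblems.

\subsection{Contributions}
For $\chi\in[1,\kappa]$, define
\begin{equation}\label{eq:rate}
\rho(\chi)=\max\big\{1-\sqrt{\chi/\kappa},\ \rho_*\big\}.
\end{equation}
The two expressions agree at $\chi_*=(1+\rho_*)^2=4\kappa/(\sqrt\kappa+1)^2<4$.
\begin{enumerate}
\item We prove that, in high dimension, any sampler whose $t$-th round uses subproblems of condition number at most $\chi_t$ has worst-case error at least $\prod_t\rho(\chi_t)\sqrt{d/m}$, up to a factor depending only on $\kappa$ (Theorem~\ref{thm:lower}). The sampler may use the mode, Hessians, and general convex regularizers.
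\item We give a sampler that attains this error, again up to a factor depending only on $\kappa$, for every schedule $\chi_1,\dots,\chi_n$ (Theorem~\ref{thm:upper}).
\item We deduce the optimal number of rounds, with its leading constant, for explicit steps, for unrestricted implicit steps, and for every case in between (Corollary~\ref{cor:rounds}). Steps with $\theta h\ge 6/M$ are never needed.
\end{enumerate}
All proofs are collected in Appendix~\ref{sec:proofs}.

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm and $\|X\|=(\E|X|^2)^{1/2}$. The Jacobian of a map $\Phi$ is $\Phi'$. The 2-Wasserstein and total variation distances are $W_2$ and $d_{\rm TV}$. The letters $c,C$ denote positive universal constants.

\section{Samplers Built From Implicit Steps}
We use the class of targets for which \eqref{eq:hsr} was proved, with $\kappa$ bounded away from $1$.

\begin{assumption}\label{ass}
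The function $f$ is in $\mathcal C^2(\R^d)$ and $mI\preceq\nabla^2f\preceq MI$, where $\kappa=M/m\ge2$.
\end{assumption}

Adding $\frac\mu2|x-v|^2$ to $f$ gives a problem with condition number $(M+\mu)/(m+\mu)$. We allow any regularizer that is at least this strongly convex.

\begin{definition}
Let $1<\chi\le\kappa$, and let $\mu\ge0$ solve $(M+\mu)/(m+\mu)=\chi$. A \emph{call of level $\chi$} submits a proper closed function $\varphi:\R^d\to(-\infty,\infty]$ for which $\varphi-\frac\mu2|\cdot|^2$ is convex. It receives
\[
x=\argmin(f+\varphi),\qquad f(x),\qquad\nabla f(x),\qquad\nabla^2f(x).
\]
In a call of level $1$, $\varphi$ is the convex indicator function of a point.
\end{definition}

Each level includes the lower ones. Level $1$ is explicit evaluation, a step of \eqref{eq:ila} has level $\kappa_h$, and level $\kappa$ permits every convex $\varphi$. The last case includes proximal steps of any size \citep{pereyra}, matrix preconditioners, Bregman steps, and minimization over convex sets.

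\begin{definition}
A \emph{sampler with schedule $(\chi_1,\dots,\chi_n)$ and width $Q$} is a measurable randomized algorithm that is given $d,m,M$ and the minimizer of $f$. In round $t=1,\dots,n$ it makes at most $Q$ calls of level $\chi_t$, chosen using the answers from earlier rounds. It then returns a point, whose law is denoted by $\nu$. Other computation is unrestricted. We write
\[
R=\prod_{t=1}^n\rho(\chi_t).
\]
\end{definition}

Sequential methods are the case $Q=1$. Among them is ILA started at the mode, with or without adaptive tuning, a Metropolis correction, or post-processing.

\section{A Lower Bound for All Samplers}
\begin{theorem}\label{thm:lower}
There are universal constants $c,C>0$ with the following property. Let $\kappa\ge2$, $n,Q\ge1$ and $\chi_1,\dots,\chi_n\in[1,\kappa]$, and suppose that
\begin{equation}\label{eq:dim}
R^2d\ge C(\kappa n)^{20}\log(2Qd).
\end{equation}
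For every sampler with this schedule and width $Q$, there is an $f\in\mathcal C^\infty(\R^d)$ satisfying Assumption~\ref{ass} such that
\[
W_2(\nu,\pi)\ge c\,\kappa^{-8}R\sqrt{d/m}\qquad\text{and}\qquad d_{\rm TV}(\nu,\pi)\ge0.99.
\]
\end{theorem}

We have not tried to optimize the exponents $8$ and $20$.

\begin{remark}
Since $R\ge\rho_*^n$, no sampler of width at most $\exp(d^{o(1)})$ satisfies $W_2(\nu,\pi)\le C(\kappa)\rho^n\sqrt{d/m}$ for all $n$ and $d$ with $\rho<\rho_*$. Whenever the factor in \eqref{eq:hsr} is below $\rho_*$, as it is for $\theta=1$ and large $h$, the bias cannot be removed while keeping that factor.
\end{remark}

\subsection{Idea of the construction}
We first describe the hard targets informally. The coordinates are split into groups, and each round uncovers one more group. As in the optimization lower bound of \citet{dt}, the groups are linked by a smoothed maximum of affine functions. Margins between the affine pieces hide later groups from randomized algorithms, a device used for proximal oracles by \citet{ws}. These ingredients lead to the rate $1-\sqrt{\chi/\kappa}$. By themselves they cannot withstand an unrestricted call, or even knowledge of the mode.

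The additional ingredient is a pair of features $(a_j,z_j)$ in each group. Both are sums of zigzag functions of single coordinates, with random phases. The zigzags in $a_j$ have a long period and those in $z_j$ have a short one. Which coordinates belong to which feature is hidden. Under a small force, a minimizer stays on one linear piece of most zigzags, so it moves $a_j$ and $z_j$ equally easily. The density $\pi$ averages over many short periods, so under $\pi$ the feature $z_j$ hardly moves. The motion of $z_j$ therefore stops a force from reaching the next group during minimization, while under $\pi$ the force passes through. Oscillatory potentials were used for a different purpose by \citet{cclz}, to bound the bias of particular integrators from below.

\section{Implicit F\"ollmer Algorithm (IFA)}
In this section we translate and rescale so that $m=1$ and the mode is $0$. Put $k=\kappa-1$ and $g=f-\frac12|\cdot|^2$. Let $(B_s)_{0\le s\le1}$ be a Brownian motion, and let $\Pi_s$ be conditional expectation given its path up to time $s$. On square-integrable random vectors, define
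\[
\cK=\int_0^1\Pi_s\dd s,\qquad\cA=I+k\cK .
\]
The endpoint $X^*$ of the F\"ollmer process \citep{follmer,lehec} has law $\pi$ and solves
\begin{equation}\label{eq:fix}
X^*=B_1-\cK\nabla g(X^*).
\end{equation}
We solve this equation iteratively, so there is no time discretization and no resulting bias. The iteration also uses
\begin{equation}\label{eq:inv}
\cA^{-1}=I-\int_0^1w(s)\Pi_s\dd s,\qquad w(s)=\frac{k}{(1+k(1-s))^2}.
\end{equation}
Both identities are verified in Lemma~\ref{lem:follmer}.

The conditional expectations are estimated by simulation. Suppose that a procedure computes $V$ from $B$ and its own independent randomness. For $i=1,\dots,J$, independently, draw $s_i$ uniformly from $[0,1]$, keep $B$ up to time $s_i$, continue it afresh, and rerun the procedure with new randomness to obtain $V^{(i)}$. For a bounded weight $v$, set $\mathsf M_J[v;V]=J^{-1}\sum_iv(s_i)V^{(i)}$. Given $B$, the summands are independent with mean $\int_0^1v(s)\Pi_sV\dd s$. Hence
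\begin{equation}\label{eq:mc}
\Big\|\mathsf M_J[v;V]-\int_0^1v(s)\Pi_sV\dd s\Big\|\le\frac{\sup|v|\,\|V\|}{\sqrt J}.
\end{equation}

\begin{algorithm}[htbp]
\SetKwInOut{Input}{Input}
\DontPrintSemicolon
\Input{Schedule $\chi_1,\dots,\chi_n$ and sample size $J$}
Set $X_0=E_0=Y_0=0$ and $\widehat X_0=B_1$\;
\For{$t=1,\dots,n$}{
Set $\lambda=\min\{\chi_t,\chi_*\}$, $r=\rho(\chi_t)$, $u=1-r^2$\;
Solve $(\kappa-\lambda)X_t+(\lambda-1)\nabla f(X_t)=r^2E_{t-1}+u(k\widehat X_{t-1}-Y_{t-1})+\lambda Y_{t-1}$\;
Set $P_t=\nabla g(X_t)$, $E_t=kX_t-P_t$, $\Delta_t=P_t-Y_{t-1}$\;
Set $Y_t=Y_{t-1}+\frac12(u+\lambda)\Delta_t-\frac12\lambda\,\mathsf M_J[w;\Delta_t]$\;
Set $\widehat X_t=B_1-\sum_{l=1}^t\mathsf M_{J^{t+1-l}}[1;Y_l-Y_{l-1}]$\;
}
Return $\widehat X_n$\;
\caption{Implicit F\"ollmer Algorithm (IFA)}\label{alg}
\end{algorithm}

The equation for $X_t$ in Algorithm~\ref{alg} is explicit when $\lambda=1$. Otherwise it is the subproblem of \eqref{eq:ila} with $\kappa_h=\lambda$. The vector $Y_t$ estimates $\nabla g(X^*)$, and $\widehat X_t$ estimates $B_1-\cK Y_t$ by the telescoping device of multilevel Picard methods \citep{ehjk}. In every nested copy, a call with index $t$ depends only on calls with smaller indices. All calls with index $t$ can therefore be made in round $t$. Only finitely many values of the Brownian paths are needed.

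\subsection{Theoretical analysis of Algorithm~\ref{alg}}
\begin{theorem}\label{thm:upper}
Suppose that $f$ satisfies Assumption~\ref{ass}. Let $n\ge1$, $\chi_1,\dots,\chi_n\in[1,\kappa]$, $\zeta\in(0,1]$ and $J=\lceil(500\kappa^3/\zeta)^2\rceil$. In every dimension, Algorithm~\ref{alg} is a sampler with this schedule and width at most $(\kappa/\zeta)^{Cn}$, and
\[
W_2(\nu,\pi)\le2\sqrt{\log\kappa}\,(1+\zeta)^nR\sqrt{d/m}.
\]
\end{theorem}

The proof uses an energy of the kind introduced for the triple momentum method and its relatives \citep{vanscoy,td}, here weighted by the operator $\cA$. The same energy works at every level, which is why the rates multiply.

\begin{remark}
Take $\zeta=1/n$. If $Q\ge(\kappa n)^{Cn}$ and \eqref{eq:dim} holds, the two theorems give
\[
c\,\kappa^{-8}\ \le\ \frac{\inf_{\rm samplers}\sup_fW_2(\nu,\pi)}{\prod_{t=1}^n\rho(\chi_t)\,\sqrt{d/m}}\ \le\ 6\sqrt{\log\kappa}.
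\]
Neither side depends on $n$, $d$ or the schedule.
\end{remark}

\section{Asymptotics for Large Dimension}
For a constant schedule, the theorems determine the number of rounds needed to reach a fixed accuracy.

\begin{corollary}\label{cor:rounds}
Fix $\kappa\ge2$, $\chi\in[1,\kappa]$ and $\epsilon\in(0,1)$, and let
\[
n_*=\frac{\log d}{2\log(1/\rho(\chi))}.
\]
For all large $d$, accuracy $W_2(\nu,\pi)\le1/\sqrt m$ can be guaranteed under Assumption~\ref{ass} with at most $(1+\epsilon)n_*$ rounds of level $\chi$ and width polynomial in $d$. It cannot be guaranteed with $(1-\epsilon)n_*$ rounds or fewer, even at width $\exp(d^{\epsilon/2})$.
\end{corollary}

The degree of the polynomial depends on $\kappa$ and $\epsilon$. The three regimes are shown in Table~\ref{tab}.

\begin{table}[htb]
\centering
\caption{Optimal rate per round, and leading behaviour of $n_*$ for large $\kappa$}\label{tab}\vspace{2mm}
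\begin{tabular}{c|c|c}
\hline
$\chi=1$ (explicit)&$1-1/\sqrt\kappa$&$\frac12\sqrt\kappa\,\log d$\\
$1<\chi<\chi_*$&$1-\sqrt{\chi/\kappa}$&$\frac12\sqrt{\kappa/\chi}\,\log d$\\
$\chi_*\le\chi\le\kappa$&$(\sqrt\kappa-1)/(\sqrt\kappa+1)$&$\frac14\sqrt\kappa\,\log d$\\
\hline
\end{tabular}
\end{table}

The ratio of the optimal numbers of explicit and unrestricted implicit rounds is
\[
1+\frac{\log(1+\kappa^{-1/2})}{-\log(1-\kappa^{-1/2})}.
\]
It lies strictly between $1$ and $2$, and tends to $2$ as $\kappa\to\infty$.

\subsection{The largest useful step size}
Solving $\kappa_h=\chi_*$ gives
\[
\theta h=\frac2M\cdot\frac{3\sqrt\kappa+1}{\sqrt\kappa+3}<\frac6M .
\]
Beyond this step size, the optimal rate does not improve. In particular, the factor $\rho_*$, which trapezoidal ILA reaches with subproblems of condition number $\sqrt\kappa$, is available from subproblems of condition number below $4$.

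Minimization has no such threshold. A call of level $\chi>1$ with $\mu>0$ evaluates the gradient of a Moreau envelope of $f$ whose condition number is $\kappa/\chi$. The triple momentum method applied to this envelope has rate $1-\sqrt{\chi/\kappa}$, which tends to zero as $\chi\to\kappa$; see \citet{wu} for related trade-offs for implicit optimization methods. Sampling follows the same curve up to $\chi_*$ and is constant afterwards.

\section{Conclusions}
We have determined the optimal geometric rate per round for samplers built from implicit steps. The factor $\rho_*$ that \citet{hsr} found for the trapezoidal scheme is the best possible for any such sampler, and it can be attained without a bias term. In the worst case, larger steps, preconditioning and general convex regularizers do not improve it. They may of course still help on structured targets.

Our upper and lower bounds differ by a power of $\kappa$, and the lower bound requires high dimension. They do not settle the complexity of reaching a fixed fraction of $\sqrt{d/m}$ when $\kappa$ is large. Algorithm~\ref{alg} is optimal in rounds, but its width makes it impractical, and we make no claim of optimality for the total number of calls. Finally, our model excludes subproblems in which $f$ is evaluated at several coupled points, as in fully implicit Runge--Kutta methods.

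\appendix
\section{Proofs}\label{sec:proofs}
Rescaling space preserves the level of a call, so we take $m=1$ throughout and write $k=\kappa-1\ge1$. For all $\chi\in[1,\kappa]$ we have $1/6<\rho(\chi)\le1-\kappa^{-1/2}$.

\subsection{Proof of Theorem~\ref{thm:lower} (Lower Bound)}
We construct a random potential with groups of coordinates numbered $0,\dots,N$, where $N=n+1$. The mode is treated as the answer to the call $\varphi=0$ in a round numbered $0$. Set $\chi_0=\chi_N=\kappa$.

\paragraph{Parameters.}
For $0\le j\le N$, let
\begin{gather*}
r_j=\rho(\chi_j),\qquad\varepsilon_j=\frac{10^{-3}}{(j+1)^2},\qquad\eta_j=\frac{\varepsilon_j}{100\kappa},\qquad K_j=\Big\lfloor\frac d{4(j+1)^2}\Big\rfloor,\\
S_0=c_0\kappa^{-13}d,\qquad S_{j+1}=(r_j^2-3\varepsilon_j)S_j,
\end{gather*}
with $c_0$ a small universal constant. Since $\sum_j3\varepsilon_j/r_j^2<1/2$, the ratio $S_j/(S_0\prod_{l<j}r_l^2)$ lies in $[1/2,1]$. Let $A=\operatorname{diag}(\kappa,1)$, and define vectors in $\R^2$ by
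\begin{equation}\label{eq:types}
\begin{aligned}
\beta_j&=F_j(1,0),&\gamma_j&=F_j(1-r_j,\,0)&&\text{if }\chi_j<\chi_*,\\
\beta_j&=F_j(1,1),&\gamma_j&=F_j(1-r_j,\,1+r_j)&&\text{if }\chi_j\ge\chi_*,
\end{aligned}
\end{equation}
where $F_j>0$ is chosen so that $\ip{\beta_j}{A\gamma_j}=S_j$.

In the first case, $\kappa(1-r_j)^2=\chi_j$, so $S_j=\sqrt{\kappa\chi_j}\,F_j^2$; also $\ip{\beta_j-\gamma_j}{\beta_j}=r_jF_j^2$. In the second, $\sqrt\kappa(1-r_j)=1+r_j$, so $S_j=2\sqrt\kappa\,F_j^2$; also $\ip{\beta_j-\gamma_j}{\beta_j}=0$. In both cases, substitution gives the identity that determines the rate:
\begin{equation}\label{eq:key}
\ip{\gamma_j}{A\gamma_j}+\chi_j\ip{\beta_j-\gamma_j}{\beta_j}=(1-r_j^2)S_j.
\end{equation}
Moreover $F_j^2\le S_j\le2\sqrt\kappa F_j^2$, and $|\beta_j|$, $|\gamma_j|$, $|\beta_j-\gamma_j|$ are at most $2F_j$.

We have $F_j\le\sqrt{S_0}\,e^{-j/\sqrt\kappa}$ and $\sup_j(j+1)^7e^{-j/\sqrt\kappa}\le C\kappa^{7/2}$. By \eqref{eq:dim}, $K_j\ge d/(8(j+1)^2)$, so $\eta_j^3\sqrt{K_j}\ge c\kappa^{-3}(j+1)^{-7}\sqrt d$. We can therefore fix $c_0$ so that, for $0\le j\le N$,
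\begin{equation}\label{eq:F}
c\,\kappa^{-7}R\sqrt d\le F_j\le\tfrac14\eta_j^3\sqrt{K_j}.
\end{equation}
The lower bound follows from $F_j^2\ge S_N/(2\sqrt\kappa)$. Put $\Lambda=\min_j\eta_j^3F_j$ and $p_0=e^{-\Lambda^2/2}$. Then $\Lambda^2\ge c\kappa^{-20}n^{-12}R^2d$. Taking the constant in \eqref{eq:dim} large, we obtain
\begin{equation}\label{eq:small}
\Lambda\ge2,\qquad 100\,nQd^3p_0\le0.01 .
\end{equation}

\paragraph{Features.}
Take the triangle wave with period $4$, slopes $\pm1$ and range $[-1,1]$. Convolve it with a smooth even probability density supported in $[-\eta_j,\eta_j]$ and bounded by $1/\eta_j$, and multiply by $1-2\eta_j$. The resulting function $T_j$ satisfies
\[
T_j(s+2)=-T_j(s),\qquad|T_j|\le1,\qquad|T_j'|\le1-2\eta_j,\qquad|T_j''|\le2/\eta_j,
\]
and $|T_j'|=1-2\eta_j$ on at least a fraction $1-\eta_j$ of each period.

Group $j$ consists of $K_j$ pairs of coordinates. The groups can be taken disjoint, since $\sum_j2K_j\le d$. In each pair, a fair coin declares one coordinate \emph{slow} and the other \emph{fast}. Coordinate $i$ has scale $L_i=\eta_j^{-2}$ if it is slow and $L_i=\eta_j$ if it is fast. It also has a phase $\omega_i$, uniform on $[0,4)$. All coins and phases are independent. Define $\Phi_j=(a_j,z_j)$ by
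\[
a_j(x)=\frac1{\sqrt{K_j}}\sum_{i\ \rm slow}L_iT_j(x_i/L_i+\omega_i),\qquad
z_j(x)=\frac1{\sqrt{K_j}}\sum_{i\ \rm fast}L_iT_j(x_i/L_i+\omega_i),
\]
with sums over group $j$, and let $\Phi=(\Phi_0,\dots,\Phi_N)$.

The operator norm of $\Phi_j'$ is at most $1-2\eta_j$. The Hessians of $a_j$ and $z_j$ are diagonal and have disjoint supports. Their entries are bounded by $H_j=2/(\eta_j^2\sqrt{K_j})$, and \eqref{eq:F} gives
\begin{equation}\label{eq:FH}
F_jH_j\le\eta_j/2.
\end{equation}
For fixed $x$ and given the coins, each feature is a sum of $K_j$ independent centred terms bounded by $\eta_j^{-2}K_j^{-1/2}$. By Hoeffding's inequality,
\begin{equation}\label{eq:hoef}
\mathbb P\big(\max\{|a_j(x)|,|z_j(x)|\}>\eta_jF_j\big)\le4p_0.
\end{equation}

\paragraph{Potential.}
In $(\R^2)^{N+1}$, let $G_i=(\gamma_0,\dots,\gamma_{i-1},\beta_i,0,\dots,0)$ for $0\le i\le N$, and let $G_{N+1}=(\gamma_0,\dots,\gamma_N)$. Define affine functions
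\[
\ell_i(v)=\ip{G_i}v-\sum_{l<i}b_l,\qquad b_l=\chi_l\ip{\beta_l-\gamma_l}{\beta_l}+\varepsilon_lS_l .
\]
Put $\delta=\varepsilon_NS_N/2$. Fix a smooth even mollifier supported in a ball so small that every difference $\ell_i-\ell_{i'}$ varies by at most $\delta/2$ on it. For $0\le t\le N+1$, let $\Gamma_t$ be the mollification of $\max_{i\le t}\ell_i$, and set
\[
\psi_t(y)=\frac1k\min_v\Big\{\Gamma_t(v)+\tfrac12|ky-v|^2\Big\}.
\]
The minimizer is the unique solution of $v+\nabla\Gamma_t(v)=ky$, and it depends smoothly on $y$. Thus $\psi_t$ is smooth, $0\preceq\nabla^2\psi_t\preceq kI$, and
\begin{equation}\label{eq:gradpsi}
\nabla\psi_t(y)=ky-v=\nabla\Gamma_t(v)\in\operatorname{conv}\{G_0,\dots,G_t\}.
\end{equation}
Writing $x_{(j)}$ for the coordinates in group $j$, define
\[
q(x)=\tfrac12|x|^2+\tfrac12\sum_{j=0}^N\eta_j|x_{(j)}|^2,\qquad f_t=q+\psi_t\circ\Phi,\qquad f=f_{N+1}.
\]
For $t\le N$, the function $\psi_t$ depends only on blocks $0,\dots,t$, so $f_t$ depends only on the randomness in groups $0,\dots,t$. For $e\in\R^2$, we also define the function with block $t$ frozen,
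\[
f_t^e(x)=q(x)+\psi_t(\Phi_0(x),\dots,\Phi_{t-1}(x),e).
\]

\begin{lemma}\label{lem:class}
For every realization, the Hessians of all the functions $f_t$ and $f_t^e$ lie between $I$ and $\kappa I$.
\end{lemma}
\begin{proof}
By \eqref{eq:gradpsi}, the entries of block $j$ of $\nabla\psi_t$ are at most $2F_j$ in absolute value. By \eqref{eq:FH}, the terms containing second derivatives of $\Phi$ form a diagonal matrix with entries in $[-\eta_j,\eta_j]$ on group $j$. The term $(\Phi')^\top\nabla^2\psi_t\,\Phi'$ is positive semidefinite, and is dominated by the diagonal matrix equal to $k(1-2\eta_j)$ on group $j$. Finally, $1+2\eta_j+k(1-2\eta_j)\le\kappa$ because $k\ge1$. The same bounds hold with block $t$ frozen.
\end{proof}

The next lemma shows that a call in round $t$ does not see beyond group $t$.

\begin{lemma}\label{lem:hide}
Let $0\le t\le n$. Fix the randomness in groups $0,\dots,t-1$ and a call $\varphi$ of level $\chi_t$. With probability at least $1-14d^3p_0$, the functions $f$ and $f_t$ agree in a neighbourhood of $x=\argmin(f_t+\varphi)$. On this event they give the same answer to the call.
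\end{lemma}
\begin{proof}
Omit the subscript $t$ from $\beta,\gamma,F,H,K,\eta,r$. Let $\tau=(\chi_t-1)/k\le1$. Suppose that $U_1,U_2$ are differentiable and $1$-strongly convex, and that $x_i$ minimizes $U_i+\varphi$. Then
\begin{equation}\label{eq:stab}
|x_1-x_2|\le\tau\,|\nabla U_1(x_2)-\nabla U_2(x_2)|.
\end{equation}
This is trivial if $\chi_t=1$. Otherwise $\nabla U_1+\partial\varphi$ is strongly monotone with modulus $1+\mu=1/\tau$, and it contains $0$ at $x_1$ and $\nabla U_1(x_2)-\nabla U_2(x_2)$ at $x_2$.

\emph{Step 1: comparison problems.} Consider all pairs $(e,\sigma)$ with $e\in k^{-1}\mathbb Z^2$, $|e|_\infty\le\eta^{-2}\sqrt d+1$ and $\sigma\in\{0,1/d,\dots,1\}$. By \eqref{eq:dim}, there are at most $2d^3$ of them. For each pair, set
\[
y=\argmin(f_t^e+\varphi),\qquad\tilde y=\argmin\big(f_t^e+\sigma\ip{\Phi_t'(y)^\top\beta}{\cdot}+\varphi\big).
\]
Then $|\tilde y-y|\le\tau|\beta|$ by \eqref{eq:stab}. We claim that, with probability at least $1-5p_0$,
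\begin{equation}\label{eq:grid}
|\Phi_t(y)|\le2\eta F,\qquad\ip{\gamma-\beta}{\Phi_t'(y)(\tilde y-y)}\le\tau\ip{\beta-\gamma}\beta+\eta F^2 .
\end{equation}
The first bound follows from \eqref{eq:hoef}, since $y$ does not depend on group $t$. In the first case of \eqref{eq:types}, the second bound always holds, because $|\beta-\gamma||\beta|=\ip{\beta-\gamma}\beta$.

In the second case, consider the slopes $s_i=T_t'(y_i/L_i+\omega_i)$ in group $t$. Their joint law given the coins does not depend on the coins, so they are independent of the coins. On a pair $(i,i')$,
\[
\Phi_t'(y)^\top\beta=\frac F{\sqrt K}(s_i,s_{i'}),\qquad\Phi_t'(y)^\top(\gamma-\beta)=\pm\frac{rF}{\sqrt K}(s_i,-s_{i'}),
\]
where the sign is the coin of that pair. The slopes therefore determine $\tilde y$. Given the slopes, the left side of the second bound is a sum of independent signs whose squared coefficients total at most $2F^2|\tilde y-y|^2/K\le4F^4/K\le F^2$. It exceeds $\eta F^2$ with probability at most $e^{-\eta^2F^2/2}\le p_0$. This proves the claim.

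The point $x$ is independent of the groups $l>t$. By \eqref{eq:hoef} and a union bound, with probability at least $1-14d^3p_0$, the bounds \eqref{eq:grid} hold for all pairs $(e,\sigma)$ and
\begin{equation}\label{eq:later}
|\Phi_l(x)|\le2\eta_lF_l\qquad\text{for all }l>t .
\end{equation}
We work on this event.

\emph{Step 2: the true minimizer.} By \eqref{eq:gradpsi}, block $t$ of $\nabla\psi_t(\Phi(x))$ is $\sigma^*\beta$ for some $\sigma^*\in[0,1]$. With $e^*=\Phi_t(x)$,
\[
\nabla f_t(x)=\nabla f_t^{e^*}(x)+\sigma^*\Phi_t'(x)^\top\beta .
\]
Choose a pair from Step 1 with $|e-e^*|\le1/k$ and $|\sigma-\sigma^*|\le1/d$. Then $|\nabla f_t^e(x)-\nabla f_t^{e^*}(x)|\le1$ and $|\sigma-\sigma^*||\beta|\le1$. Since $\eta F\ge\Lambda\ge2$, \eqref{eq:stab} and \eqref{eq:FH} give
\[
|x-y|\le1+\sqrt2F\le2F,\qquad|x-\tilde y|\le2+FH|x-y|\le2\eta F .
\]
By Taylor's theorem,
\[
|\Phi_t(x)-\Phi_t'(y)(\tilde y-y)|\le|\Phi_t(y)|+|x-\tilde y|+\tfrac12H|x-y|^2\le5\eta F .
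\]
Together with \eqref{eq:grid}, this yields $\ip{\gamma-\beta}{\Phi_t(x)}\le\tau\ip{\beta-\gamma}\beta+11\eta F^2$.

\emph{Step 3: later pieces are inactive.} Let $v=k\Phi(x)-\nabla\psi_t(\Phi(x))$, the minimizer defining $\psi_t(\Phi(x))$. Its block $t$ is $v_t=k\Phi_t(x)-\sigma^*\beta$. Since $k\tau+\sigma^*\le\chi_t$ and $\ip{\beta-\gamma}\beta\ge0$,
\[
\ip{\gamma-\beta}{v_t}-b_t\le11\kappa\eta F^2-\varepsilon_tS_t\le-0.89\,\varepsilon_tS_t .
\]
For $l>t$ we have $v_l=k\Phi_l(x)$. By \eqref{eq:later}, both $\ip{\beta_l}{v_l}$ and $\ip{\gamma_l}{v_l}$ are at most $0.04\,\varepsilon_lS_l$. Hence, for $i>t$,
\[
\ell_i(v)-\ell_t(v)=\ip{\gamma-\beta}{v_t}-b_t+\sum_{t<l<i}\big(\ip{\gamma_l}{v_l}-b_l\big)+\ip{\beta_i}{v_i}\le-0.85\,\varepsilon_tS_t\le-\delta,
\]
where the last inner product is absent if $i=N+1$. Thus $\Gamma_{N+1}=\Gamma_t$ near $v$. It follows that $\psi_{N+1}=\psi_t$ near $\Phi(x)$, and that $f=f_t$ near $x$. By convexity, $x$ also minimizes $f+\varphi$.
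\end{proof}

In contrast, the target is displaced in every group. Define
\[
\Omega=\big\{x:\ |\Phi_j(x)+((1-r_j)F_j,\,0)|\le14\eta_jF_j\ \text{ for all }0\le j\le N\big\}.
\]

\begin{lemma}\label{lem:target}
Averaging over the construction, $\E\,\pi(\Omega^c)\le4(N+1)p_0$.
\end{lemma}
\begin{proof}
Let $\bar f=q+\ip{G_{N+1}}\Phi$ and $\bar\pi\propto e^{-\bar f}$. This is a product measure.

\emph{Step 1: $\pi(\Omega)\ge\bar\pi(\Omega)$.} Since the mollifier is even, $\Gamma_{N+1}\ge\ell_{N+1}$. Replacing $\Gamma_{N+1}$ by $\ell_{N+1}$ in the definition of $f$ gives $\bar f$ plus a constant, with minimizer $v=k\Phi(x)-G_{N+1}$. Hence $f-\bar f$ attains its global minimum at every $x$ for which $\Gamma_{N+1}(v)=\ell_{N+1}(v)$.

For $x\in\Omega$ we have $|v_j+A\gamma_j|\le14\kappa\eta_jF_j$. The inner products of $v_j+A\gamma_j$ with $\beta_j$ and $\gamma_j$ are thus at most $\varepsilon_jS_j$ in absolute value. By \eqref{eq:key}, for $i\le N$,
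\begin{align*}
\ell_{N+1}(v)-\ell_i(v)&=-\ip{\beta_i}{v_i}+\sum_{l=i}^N\big(\ip{\gamma_l}{v_l}-b_l\big)\\
&\ge S_i-\sum_{l=i}^N(1-r_l^2+3\varepsilon_l)S_l=S_{N+1}\ge\delta .
\end{align*}
So $f-\bar f$ is minimal on $\Omega$, and $\mathrm d\pi/\mathrm d\bar\pi\ge1$ there.

\emph{Step 2: means under $\bar\pi$.} Fix a group and omit its index. For a coordinate with scale $L$ and phase $\omega$, write $\widetilde T(s)=LT(s/L+\omega)$. Its potential under $\bar\pi$ is
\[
V_\alpha(s)=\tfrac12(1+\eta)s^2+\alpha\widetilde T(s),
\]
where $\alpha\sqrt K$ is the first entry of $\gamma$ for a slow coordinate and the second for a fast one. By \eqref{eq:F}, $0\le\alpha\le\eta^3/2$. Throughout this range, $1\le V_\alpha''\le1+2\eta$. Write $\E_\alpha$ for expectation under the density proportional to $e^{-V_\alpha}$. Then
\[
\E_\omega\E_0\widetilde T=0,\qquad\frac{\mathrm d}{\mathrm d\alpha}\E_\omega\E_\alpha\widetilde T=-\E_\omega\Var_\alpha\widetilde T .
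\]
For a fast coordinate, $\Var_\alpha\widetilde T\le\eta^2$.

For a slow coordinate, the Poincar\'e inequality for $V_\alpha''\ge1$ gives $\Var_\alpha\widetilde T\le\E_\alpha(\widetilde T')^2\le1$. For a lower bound, integration by parts gives $\E_\alpha\widetilde T'=\Cov_\alpha(\widetilde T,V_\alpha')$ and $\Var_\alpha V_\alpha'=\E_\alpha V_\alpha''$. By Cauchy--Schwarz,
\[
\Var_\alpha\widetilde T\ge(\E_\alpha\widetilde T')^2/(1+2\eta).
\]
The identity $\E_\alpha[sV_\alpha'(s)]=1$ gives $(1+\eta)\E_\alpha s^2\le1+\eta\,\E_\alpha|s|$, and hence $\E_\alpha|s|\le1$. Since $|\widetilde T''|\le2\eta$, we obtain $|\E_\alpha\widetilde T'-T'(\omega)|\le2\eta$. Therefore
\[
\E_\omega\Var_\alpha\widetilde T\ge\frac{(1-\eta)(1-4\eta)^2}{1+2\eta}\ge1-11\eta .
\]
Now fix the coins, draw the phases, and then draw $X\sim\bar\pi$. Integrating in $\alpha$ gives
\[
|\E a(X)+(1-r)F|\le11\eta F,\qquad|\E z(X)|\le\eta F .
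\]

\emph{Step 3: concentration.} In this experiment the pairs $(\omega_i,X_i)$ are independent. As in \eqref{eq:hoef}, both features are within $\eta F$ of their means with probability at least $1-4p_0$. A union bound over the groups, together with Step 1, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Besides the true run of the sampler on $f$, consider a simulated run with the same internal randomness, in which round $t$ is answered using $f_t$, for $t=0,\dots,n$. By induction, the simulated calls in round $t$ depend only on that randomness and on groups $0,\dots,t-1$. By Lemma~\ref{lem:hide}, all simulated answers are correct for $f$ except with probability $14(nQ+1)d^3p_0$. When they are correct, the two runs coincide.

The simulated output is independent of group $N$. By \eqref{eq:hoef}, it belongs to $\Omega'=\{x:|a_N(x)|\le\eta_NF_N\}$ except with probability $4p_0$. Combining these estimates with Lemma~\ref{lem:target} and \eqref{eq:small},
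\[
\E\big[\nu((\Omega')^c)+\pi(\Omega^c)\big]\le0.01 .
\]
Fix a realization for which the bracket is at most $0.01$. It satisfies Assumption~\ref{ass} by Lemma~\ref{lem:class}. Since $a_N$ is $1$-Lipschitz, the distance between $\Omega$ and $\Omega'$ is at least
\[
(1-r_N-15\eta_N)F_N\ge F_N/(2\sqrt\kappa).
\]
Under every coupling of $\nu$ and $\pi$, the two points are at least this far apart with probability at least $0.99$. Both conclusions now follow from \eqref{eq:F}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper} (Upper Bound)}
Here the mode is $0$, so $\nabla g(0)=0$ and $0\preceq\nabla^2g\preceq kI$. We work in the Hilbert space of square-integrable random vectors on a probability space carrying $B$ and all the independent simulation randomness. Inner products of random vectors include an expectation. Each $\Pi_s$ is an orthogonal projection, so
\begin{equation}\label{eq:spec}
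0\preceq\cK\preceq I,\qquad I\preceq\cA\preceq\kappa I,\qquad\kappa\cK^2\preceq\cA .
\end{equation}

\begin{lemma}\label{lem:follmer}
There is a solution $X^*\sim\pi$ of \eqref{eq:fix}. Moreover, \eqref{eq:inv} holds, and $\ip{B_1}{\cA^{-1}B_1}=(d\log\kappa)/k$.
\end{lemma}
\begin{proof}
Let $g_s(x)=-\log\E e^{-g(x+B_{1-s})}$. This function is convex by Pr\'ekopa's theorem. Its Hessian is a weighted mean of $\nabla^2g$ minus a covariance matrix, and so is at most $kI$. The equation
\[
\mathrm d\Xi_s=-\nabla g_s(\Xi_s)\dd s+\mathrm dB_s,\qquad\Xi_0=0,
\]
therefore has a unique strong solution, which generates the same filtration as $B$. This is the F\"ollmer process, the Doob transform whose law is Wiener measure reweighted in proportion to $e^{-g}$ at the endpoint \citep{follmer,lehec}. Consequently $X^*=\Xi_1$ has law $\pi$. Bayes' formula gives $\Pi_s\nabla g(X^*)=\nabla g_s(\Xi_s)$, and integrating the equation yields \eqref{eq:fix}.

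Put $a(s)=1+k(1-s)$, so that $w=k/a^2$ and $\int_s^1w=1-1/a(s)$. Using $\Pi_s\Pi_{s'}=\Pi_{\min\{s,s'\}}$,
\[
\cA\Big(I-\int_0^1w\,\Pi_s\dd s\Big)=I+\int_0^1\big[k-w-k(1-1/a)-w(a-1)\big]\Pi_s\dd s=I .
\]
Finally, $\ip{B_1}{\Pi_sB_1}=sd$ and $1-\int_0^1sw(s)\dd s=\int_0^1\mathrm ds/a(s)=(\log\kappa)/k$.
\end{proof}

Set $P^*=\nabla g(X^*)$ and $E^*=kX^*-P^*$. By \eqref{eq:fix}, $E^*=kB_1-\cA P^*$. The standard inequality for convex functions with $k$-Lipschitz gradient \citep[Theorem 2.1.5]{nesterov} states that
\[
\cD(x,y):=k\big[g(x)-g(y)-\ip{\nabla g(y)}{x-y}\big]-\tfrac12|\nabla g(x)-\nabla g(y)|^2\ge0 .
\]
Expanding the definition gives
\begin{equation}\label{eq:three}
\cD(x,y)+\cD(x',x)-\cD(x',y)=\big\langle\nabla g(x)-\nabla g(y),\,k(x-x')-\nabla g(x)+\nabla g(x')\big\rangle .
\end{equation}
Define
\[
D_t=\E\,\cD(X_t,X^*),\qquad\cE_t=D_t+\ip{Y_t-P^*}{\cA(Y_t-P^*)},\qquad\xi_t=\widehat X_t-(B_1-\cK Y_t).
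\]

\begin{lemma}\label{lem:energy}
Let $\lambda,r,u$ be the parameters of step $t$, and put $\Sigma=\frac12(uI+\lambda\cA^{-1})$ and $Z=Y_{t-1}-P^*$. Then
\begin{align}
\|P_t-P^*\|&\le(\kappa+1)\cE_{t-1}^{1/2}+k\|\xi_{t-1}\|,\label{eq:P}\\
D_t+\ip{Z+\Sigma\Delta_t}{\cA(Z+\Sigma\Delta_t)}&\le r^2\cE_{t-1}+k\|P_t-P^*\|\,\|\xi_{t-1}\|.\label{eq:contract}
\end{align}
\end{lemma}
\begin{proof}
Write $\Delta=\Delta_t$ and $\xi=\xi_{t-1}$, so that $P_t-P^*=Z+\Delta$. The left side of the equation for $X_t$ is $E_t+\lambda P_t$. Also $k\widehat X_{t-1}-Y_{t-1}=E^*-\cA Z+k\xi$. That equation therefore reads
\[
E_t-r^2E_{t-1}-uE^*=-u\cA Z-\lambda\Delta+uk\xi .
\]
Apply \eqref{eq:three} with $x=X_t$ and $y=X^*$, once with $x'=X_{t-1}$ and weight $r^2$, and once with $x'=X^*$ and weight $u$. Dropping the nonnegative terms $\cD(x',x)$ gives
\begin{equation}\label{eq:D}
D_t\le r^2D_{t-1}-\ip{Z+\Delta}{u\cA Z+\lambda\Delta}+uk\ip{Z+\Delta}\xi .
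\end{equation}
We have $u\cA Z+\lambda\Delta=\lambda(Z+\Delta)+(u\cA-\lambda I)Z$, where $\lambda\ge1$ and $u\cA-\lambda I$ has norm at most $\kappa$. Since $D_t\ge0$ and $\|Z\|^2\le\cE_{t-1}$,
\[
\|Z+\Delta\|^2\le\cE_{t-1}+\|Z+\Delta\|\big(\kappa\cE_{t-1}^{1/2}+k\|\xi\|\big),
\]
which implies \eqref{eq:P}.

Next, $2\cA\Sigma=u\cA+\lambda I$ and $u+r^2=1$ give the identity
\[
\ip{Z+\Sigma\Delta}{\cA(Z+\Sigma\Delta)}-r^2\ip Z{\cA Z}-\ip{Z+\Delta}{u\cA Z+\lambda\Delta}=\ip\Delta{(\cA\Sigma^2-\lambda I)\Delta}.
\]
In view of \eqref{eq:D}, it remains to prove $\cA\Sigma^2\preceq\lambda I$. At a spectral value $a\in[1,\kappa]$ of $\cA$, this says $u+\lambda/a\le2\sqrt{\lambda/a}$, or equivalently
\[
\big|1-\sqrt{\lambda/a}\big|\le r .
\]
This holds because $1-\sqrt{\lambda/\kappa}=r$ and $\sqrt\lambda-1\le\sqrt{\chi_*}-1=\rho_*\le r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
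Let $U_t=\sqrt{\kappa d\log\kappa}\,(1+\zeta)^t\prod_{l=1}^t\rho(\chi_l)$. We show by induction that $\cE_t\le U_t^2$.

By \eqref{eq:three} with $x=0$ and $x'=y=X^*$, we have $D_0\le\ip{P^*}{E^*}$. Hence
\[
\cE_0\le k\ip{P^*}{B_1}\le k\,\cE_0^{1/2}\ip{B_1}{\cA^{-1}B_1}^{1/2},
\]
and Lemma~\ref{lem:follmer} gives $\cE_0\le kd\log\kappa\le U_0^2$.

If the claim holds up to an index $t$, then $\|Y_l-Y_{l-1}\|\le U_l+U_{l-1}\le2\cdot6^{t+1-l}U_t$ for $1\le l\le t$. By \eqref{eq:mc},
\begin{equation}\label{eq:xi}
\|\xi_t\|\le2U_t\sum_{i\ge1}(6/\sqrt J)^i\le24U_t/\sqrt J .
\end{equation}
Now assume the claim up to $t-1$. Write $U=U_{t-1}$, $r=\rho(\chi_t)$ and $\alpha=24\kappa/\sqrt J\le\zeta/(20\kappa^2)$. Then $k\|\xi_{t-1}\|\le\alpha U$, so \eqref{eq:P} gives $\|P_t-P^*\|\le2\kappa U$ and $\|\Delta_t\|\le3\kappa U$. By \eqref{eq:inv}, \eqref{eq:mc} and $\lambda<4$,
\[
\|Y_t-Y_{t-1}-\Sigma\Delta_t\|\le2k\|\Delta_t\|/\sqrt J\le\kappa\alpha U/4 .
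\]
From \eqref{eq:contract}, the triangle inequality and $r>1/6$,
\[
\cE_t^{1/2}\le(r^2+2\kappa\alpha)^{1/2}U+\tfrac14\kappa^{3/2}\alpha U\le rU\big(1+36\kappa\alpha+\tfrac32\kappa^{3/2}\alpha\big)\le rU(1+20\kappa^2\alpha)\le U_t .
\]
This completes the induction. By \eqref{eq:fix}, \eqref{eq:spec} and \eqref{eq:xi},
\[
W_2(\nu,\pi)\le\|\widehat X_n-X^*\|\le\|\cK(Y_n-P^*)\|+\|\xi_n\|\le2U_n/\sqrt\kappa,
\]
which is the stated error bound.

To bound the width, let $N_t$ be the number of calls needed to produce $E_t$ and $Y_0,\dots,Y_t$. Then $N_0=0$ and
\[
N_t\le(J+1)\Big(1+N_{t-1}+\sum_{l=1}^{t-1}J^{t-l}N_l\Big).
\]
By induction, $N_t\le(8J^2)^t$. Producing $\widehat X_n$ takes at most $2J(8J^2)^n$ further calls. Since $\kappa/\zeta\ge2$, the total is at most $(\kappa/\zeta)^{Cn}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rounds} (Number of Rounds)}
\begin{proof}
Choose $\zeta\in(0,1]$ so that $((1+\zeta)\rho(\chi))^{1+\epsilon}\le\rho(\chi)^{1+\epsilon/2}$. With $n=\lfloor(1+\epsilon)n_*\rfloor$, Theorem~\ref{thm:upper} gives error $O(d^{-\epsilon/4})$ and width $(\kappa/\zeta)^{Cn}=d^{O(1)}$. With $n=\lfloor(1-\epsilon)n_*\rfloor$, we have $R^2d\ge d^\epsilon$. Then \eqref{eq:dim} holds for $Q\le\exp(d^{\epsilon/2})$ and large $d$, and Theorem~\ref{thm:lower} gives error at least $c\kappa^{-8}d^{\epsilon/2}>1$. A sampler with fewer rounds can be padded with idle ones.
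\end{proof}

\end{document}
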